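# Local Basic Steps and the Length of the Hierarchy of Hull-Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas's hierarchy of hull-relaxations leads from the linear programming relaxation of a disjunctive set in conjunctive normal form to its closed convex hull. It may have to intersect all $t$ disjunctions to get there, even in dimension one. We refine the hierarchy by making the terms of each disjunction disjoint and by applying basic steps to one polyhedron at a time. At level $r$, each polyhedron is formed from at most $r$ disjunctions. The refined hierarchy reaches the closed convex hull by level $O(d^2\log(2m/d)/\log 2d)$, where $m$ is the number of hyperplanes in the disjunctions and $d$ is the rank of their normals. No boundedness, rationality or faciality is assumed. For sets in $\mathbb R^n$ given by $t$ disjunctions with a bounded number of terms, we show that the worst-case number of levels is $\Theta(\min\{t,\ n^2\log t/\log n\})$ for all $n\ge7$ and $t\ge5$. Two-term disjunctions suffice for the lower bound. These results concern the number of levels, not the size of a smallest formulation. We illustrate them on no-wait machine sequencing.

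## 1. Introduction

The bounds used by an enumerative procedure come from relaxations of the feasible set. A hierarchy of relaxations lets one improve these bounds step by step, and a basic question about any hierarchy is how many steps separate its first member from the convex hull.

For a set given by linear constraints and $t$ disjunctions of linear inequalities, Balas [1] introduced the following hierarchy. A *regular form* of the set is a representation as an intersection of unions of polyhedra. Its *hull-relaxation* replaces each union by its closed convex hull. A *basic step* merges two unions into one by the distributive law. The hierarchy theorem [1, Theorem 4.3] says that successive basic steps give nested relaxations, ending with the closed convex hull when all the disjunctions have been merged. Each polyhedron of the last form is then built from $t$ terms. Sawaya and Grossmann [15] extended the hierarchy to generalized disjunctive programs.

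Most later results on finite convergence need special structure. The procedures of Sherali and Adams [16], Lovász and Schrijver [12], and Balas, Ceria and Cornuéjols [2] convexify a 0-1 program in $n$ variables in $n$ rounds. The same holds for the operator of Fiorini, Huynh and Weltge [10] on 0-1 sets given by Boolean formulas. Tawarmalani [17] gives finite hierarchies for facial disjunctions. For general integer variables, whose disjunctions are not facial, Owen and Mehrotra [14] obtain convergence in the limit. Basu, Conforti, Di Summa and Jiang [3] bound the size of branching trees in fixed dimension by counting the cells of an arrangement. Closest to our work is that of Cornuéjols and Dubey [8], who study the relaxation of a 0-1 program given by all branching trees of bounded height. For general disjunctive sets we know of no earlier bound on the length of such a hierarchy that is sublinear in the size of the description.

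In this paper we determine the order of that length. We refine Balas's hierarchy so that different polyhedra of a union may be intersected with different disjunctions. The members of the refined hierarchy are still hull-relaxations of regular forms. Let $\rho(F)$ be the first level at which it gives the closed convex hull of $F$. We prove that

$$\rho(F)\le\min\Big\{t,\ d+1+\gamma\, d\log_2\frac{2em}{d}\Big\},\qquad \gamma=\max\Big\{2,\frac{d+1}{\log_2(d+1)}\Big\}, \tag{1.1}$$

where $m$ is the number of hyperplanes in the disjunctions and $d$ is the rank of their normals. Thus $O(n^2)$ levels suffice for any conjunctive normal form of polynomial size in $\mathbb R^n$, whatever its coefficients. In fixed dimension, $O(\log m)$ levels suffice. For disjunctions with a bounded number of terms, we prove a lower bound of the same order for all $n\ge7$ and $t\ge5$.

The bound (1.1) gives nothing new when $t$ is small, as for the usual statement of a 0-1 program, where $t=d$. Nor does it give a smaller exact formulation than enumerating the cells of the arrangement. What it reduces is the number of disjunctions that have to be combined in any one polyhedron.

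The paper proceeds as follows. Section 2 defines local basic steps and the resulting relaxations. Section 3 proves (1.1), and Section 4 proves the lower bound. Section 5 applies (1.1) to a sequencing problem.

## 2. Disjunctive Sets and Local Basic Steps

Consider a disjunctive set in conjunctive normal form (CNF),

$$F=P_0\cap\bigcap_{j\in T}D_j,\qquad D_j=\Big\{x\in\mathbb R^n\ \Big|\ \bigvee_{i\in Q_j}(a^ix\ge a_{i0})\Big\}. \tag{2.1}$$

Here $P_0$ is a polyhedron and $t=|T|\ge1$. The index sets $Q_j$ are finite, ordered and pairwise disjoint, with $|Q_j|\ge2$, and every $a^i\neq0$. We write $m$ for the number of distinct hyperplanes $a^ix=a_{i0}$, and $d$ for the rank of the vectors $a^i$. The constraints of $P_0$ count toward neither $m$ nor $d$.

We first observe that no choice of ordinary basic steps can shorten the hierarchy of [1] in general.

**Example 2.1.** Let $P_0=[0,t]\subset\mathbb R$, and let $D_j$ be given by $x\le j-1\ \vee\ x\ge j+1$, for $j=1,\dots,t$. Then $F=\{0\}$. Every conjunct produced by basic steps is an intersection of some of the original conjuncts. If it omits $D_j$, it contains both $0$ and $j$, so its convex hull contains $[0,1]$. Hence the hull-relaxation differs from $F$ until a single conjunct includes all $t$ disjunctions.

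We make two changes. First, we write $D_j$ as the union of the pairwise disjoint convex sets

$$P_i=\{x\mid a^ix\ge a_{i0},\ \ a^hx<a_{h0}\text{ for all }h\in Q_j,\ h<i\},\qquad i\in Q_j. \tag{2.2}$$

We call these the *pieces* of $D_j$. This standard device leaves the number of terms unchanged.

Second, we let a basic step act on a single member of a union. A *local basic step* on $D_j$ replaces one set $L$ by the sets $L\cap P_i$, $i\in Q_j$. A sequence of such steps starting from one set forms a rooted tree, whose nodes we identify with the corresponding sets. The *depth* of the tree is the largest number of steps on a path from the root.

For a tree $\mathcal T$, let $S(\mathcal T)$ be the union of the closures of its nonempty leaves. The closure of a nonempty leaf is obtained by making its strict inequalities weak, so $S(\mathcal T)$ is a union of polyhedra. Define

$$H_r=\bigcap\{\operatorname{cl\,conv}S(\mathcal T)\mid \mathcal T\text{ has root }P_0\text{ and depth at most }r\}. \tag{2.3}$$

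There are finitely many such trees. Each $S(\mathcal T)$ contains $F$, and the trees of depth one give the sets $P_0\cap D_j$. So for $r\ge1$ the intersection of the $S(\mathcal T)$ is a regular form of $F$, and $H_r$ is its hull-relaxation. For 0-1 programs, (2.3) is the operator of [8, Section 6].

**Lemma 2.2.** *We have*

$$P_0=H_0\supseteq H_1\supseteq\dots\supseteq H_t=\operatorname{cl\,conv}F.$$

*Further, suppose a regular form is obtained from (2.1) by ordinary basic steps, and none of its conjuncts includes more than $r$ of the $D_j$. Then its hull-relaxation contains $H_r$.*

*Proof.* The inclusions in the chain follow from (2.3). For $J\subseteq T$, the tree that applies every $D_j$, $j\in J$, along every path has depth $|J|$ and gives $S(\mathcal T)=P_0\cap\bigcap_{j\in J}D_j$. This proves the second assertion and, with $J=T$, the last equality. ∎

We denote by $\rho(F)$ the least $r$ such that $H_r=\operatorname{cl\,conv}F$. It depends on the representation (2.1).

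The number of trees in (2.3) is very large, but one need not list them. For a node $L$, put

$$K_0(L)=\operatorname{cl}L,\qquad K_r(L)=\bigcap_{j\in T}\operatorname{cl\,conv}\bigcup_{i\in Q_j}K_{r-1}(L\cap P_i), \tag{2.4}$$

and let $K_r=K_r(P_0)$. For 0-1 programs, $K_r$ is the iterated lift-and-project closure, and the inclusion $K_r\subseteq H_r$ below is due to [8].

**Theorem 2.3.** *For every node $L$, we have $L\cap F\subseteq K_r(L)\subseteq\operatorname{cl}L$. Moreover,*

$$\operatorname{cl\,conv}F\subseteq K_r\subseteq H_r.$$

*If $P_0$ is given by $m_0$ inequalities and $N=\sum_j|Q_j|$, then $K_r$ is the projection of a polyhedron defined by equations and at most $N^r(m_0+2m+2)$ inequalities.*

*Proof.* The first assertion follows from (2.4) by induction on $r$. It gives $\operatorname{cl\,conv}F\subseteq K_r$.

Next, $K_r(L)\subseteq\operatorname{cl\,conv}S(\mathcal T)$ for every tree $\mathcal T$ with root $L$ and depth at most $r$. If $\mathcal T$ is a single node, this follows from the first assertion. If its first step is on $D_j$, apply induction to the subtrees and use the $j$-th member of the intersection (2.4). Hence $K_r\subseteq H_r$.

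For the size we use [1, Theorem 3.3]: the closed convex hull of a finite union of nonempty polyhedra $\{x\mid A^ix\ge b^i\}$ is the set of sums $\sum_iy^i$ with

$$A^iy^i\ge b^iy^i_0,\qquad y^i_0\ge0,\qquad \sum_iy_0^i=1.$$

The construction also applies to projections of polyhedra, since such projections are closed. Apply it in (2.4), omitting empty sets. If $s_r$ is the largest number of inequalities needed for any $K_r(L)$, then $s_0\le m_0+2m$ and $s_r\le N(s_{r-1}+1)$. Since $N\ge2$, we get $s_r+2\le N(s_{r-1}+2)$, and the bound follows. ∎

## 3. The Length of the Hierarchy

The $m$ hyperplanes partition $\mathbb R^n$ into *cells*. Two points lie in the same cell if each expression $a^ix-a_{i0}$ has the same sign ($+$, $0$ or $-$) at both. Every piece is a union of cells.

The number of cells is at most

$$\sum_{i=0}^d2^i\binom mi\le\Big(\frac{2em}{d}\Big)^d. \tag{3.1}$$

This standard bound is obtained by passing to $\mathbb R^d$. There the maximum number $c(m,d)$ of cells satisfies $c(m,d)\le c(m-1,d)+2c(m-1,d-1)$.

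To derive a valid inequality, we must dispose of every cell containing a point of $P_0$ that violates it. A centerpoint argument, as in [4], removes a fraction $1/(d+1)$ of these cells at each step, which would miss (1.1) by a factor of order $\log d$. We instead use Helly's theorem to find $d+1$ useful disjunctions at once, and apply them in a greedy order. The greedy ordering is the device by which Moshkov [13] and Hegedűs [11] save a logarithmic factor in the theory of tests and of learning by queries.

Let $\gamma$ be as in (1.1). Since $s/\log_2s$ increases for $s\ge3$,

$$s\le\gamma\log_2\max\{2,s\},\qquad s=1,\dots,d+1. \tag{3.2}$$

**Lemma 3.1.** *Let $V\subseteq P_0$ be convex and disjoint from $F$, and let $X\subseteq V$ be finite. Let $L$ be a node with $|X\cap L|=\nu\ge1$. Then there is a tree with root $L$ and depth at most $d+1+\gamma\log_2\nu$, none of whose leaves meets $X$.*

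*Proof.* We use induction on $\nu$. Put $X_0=X\cap L$. For each $j\in T$, let $P_j^*$ be a piece of $D_j$ containing the largest number of points of $X_0$. Since the pieces are disjoint, every other piece of $D_j$ contains at most $\nu/2$ of these points.

(i) We first find $J\subseteq T$ such that

$$|J|\le d+1,\qquad V\cap\bigcap_{j\in J}P_j^*=\emptyset. \tag{3.3}$$

Let $A$ be a matrix whose $d$ rows form a basis of the span of the $a^i$. Whether $x$ belongs to a piece depends only on $Ax$. If the convex sets $A(V\cap P_j^*)\subseteq\mathbb R^d$, $j\in T$, had a common point, it would be $Ax$ for some $x\in V$. This $x$ would lie in every $P_j^*$, hence in $F$, which is impossible. By Helly's theorem, at most $d+1$ of these sets already have an empty intersection. This gives (3.3).

(ii) Next we order $J$. As long as $X_{s-1}\neq\emptyset$, choose $j_s\in J$ to maximize $|X_{s-1}\setminus P^*_{j}|$, and put

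$$Y_s=X_{s-1}\setminus P^*_{j_s},\qquad X_s=X_{s-1}\cap P^*_{j_s}.$$

By (3.3), $Y_s\ne\emptyset$. So the $j_s$ are distinct, and $X_g=\emptyset$ for some $g\le d+1$. The sets $Y_s$ are disjoint, and for $s\ge2$ the choice of $j_{s-1}$ gives

$$|Y_s|\le|X_{s-2}\setminus P^*_{j_s}|\le|Y_{s-1}|.$$

Therefore $|Y_s|\le\nu/s$ for all $s$.

(iii) Let $L_0=L$. For $s=1,\dots,g$, apply the local basic step on $D_{j_s}$ to $L_{s-1}$, and let $L_s=L_{s-1}\cap P^*_{j_s}$. The leaf $L_g$ misses $X$.

Any other leaf created at step $s$ has depth $s$. Its points of $X$ lie in $Y_s$ and in one piece other than $P^*_{j_s}$. Their number is therefore

$$\nu'\le\nu/\max\{2,s\}.$$

If $\nu'=0$, nothing more is needed, since $s\le d+1$. This is always the case when $\nu=1$. Otherwise attach the tree given by the induction hypothesis. By (3.2), its leaves have total depth at most

$$s+d+1+\gamma\log_2\nu'\le d+1+\gamma\log_2\nu.\qquad ∎$$

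**Theorem 3.2.** *For every disjunctive set (2.1),*

$$P_0=H_0\supseteq H_1\supseteq\dots\supseteq H_{\rho(F)}=K_{\rho(F)}=\operatorname{cl\,conv}F,$$

*where*

$$\rho(F)\le\min\Big\{t,\ d+1+\gamma\,d\log_2\frac{2em}{d}\Big\}.$$

*Proof.* In view of Lemma 2.2 and Theorem 2.3, only the second bound in the minimum needs proof. Let $r$ be its integer part.

Let $cx\ge c_0$ be valid for $F$. If $F$ is empty, this includes the inequality $0x\ge1$. The set $V=\{x\in P_0\mid cx<c_0\}$ is convex and disjoint from $F$. If $V$ is empty, the inequality holds on $H_0$.

Otherwise let $X$ consist of one point of $V$ from each cell that meets $V$. By (3.1) and Lemma 3.1, there is a tree $\mathcal T$ with root $P_0$ and depth at most $r$ whose leaves miss $X$. Each leaf is the intersection of $P_0$ with a union of cells, so a leaf that met $V$ would also meet $X$. Thus $cx\ge c_0$ holds on every leaf, hence on $\operatorname{cl\,conv}S(\mathcal T)$, and hence on $H_r$.

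Since $\operatorname{cl\,conv}F$ is the solution set of all inequalities valid for $F$, it equals $H_r$. ∎

**Corollary 3.3.** *If $n\ge2$ and $m\le n^c$ for some $c\ge1$, then $\rho(F)=O(cn^2)$. If $d$ is fixed, then $\rho(F)=O(\log 2m)$, whatever $n$ and $P_0$ may be.*

In Example 2.1, for instance, $O(\log 2t)$ levels suffice.

## 4. A Matching Lower Bound

We first construct an inconsistent system of two-term disjunctions whose inconsistency cannot be exposed by a shallow tree. We then turn it into a lower bound for the relaxations.

The system has $k$ blocks of three variables. Each block encodes a word of length $b$ over the alphabet $[k]=\{1,\dots,k\}$, and each disjunction asks whether the word of a given block has a given prefix. Two linear equations force the $k$ words to use every letter once in each position. A small excess in these equations makes the system inconsistent, but the excess can be absorbed by any block whose word has not been completely fixed.

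Fix $k\ge2$ and $b\ge1$. For $s\in[k]$ define

$$\alpha_s=(8k)^{-s},\qquad z_s=(\alpha_s,\alpha_s^2)\in\mathbb R^2,\qquad f_s(\xi,\eta)=\eta-2\alpha_s\xi+\frac{\alpha_s^2}{2k}.$$

Then $\|z_s\|\le1/2$ in the Euclidean norm, and

$$f_s(z_s)<0,\qquad f_s(z_{s'})>0\ \ (s'\ne s),\qquad\sum_{s'=s}^kf_s(z_{s'})<0. \tag{4.1}$$

To verify this, note that $\alpha_{s'}^2-2\alpha_s\alpha_{s'}$ is positive for $s'<s$, equals $-\alpha_s^2$ for $s'=s$, and lies in $[-\alpha_s^2/(4k),0]$ for $s'>s$. In particular, the sum in (4.1) is at most $-\alpha_s^2/2$.

Let $\varepsilon>0$ be sufficiently small in terms of $k$. Until the end of Lemma 4.2, the constants in $O(\cdot)$ depend only on $k$. For a word $v=v_1\cdots v_\ell$ of length $\ell$, $0\le\ell\le b$, put

$$p(v)=\sum_{i=1}^{\ell}\varepsilon^iz_{v_i},\qquad\text{and let}\quad \pi=\varepsilon^{b+1}(\tfrac12,0).$$

A word $\bar u$ of length $b$ is *full*. Its two *points* are $p(\bar u)$ and $p(\bar u)+\pi$.

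Let $2\kappa$ be the least distance between two of the $z_s$. If $p$ is a point of $\bar u$ and $v$ has length $\ell$, then

$$\begin{aligned}\|p-p(v)\|&\le\varepsilon^{\ell+1}&&\text{if $v$ is a prefix of $\bar u$},\\ \|p-p(v)\|&\ge\kappa\varepsilon^{\ell}&&\text{otherwise.}\end{aligned} \tag{4.2}$$

The first inequality follows by summing a geometric series. For the second, if the words first differ in position $i\le\ell$, the distance is at least $2\kappa\varepsilon^i-2\varepsilon^{i+1}\ge\kappa\varepsilon^\ell$.

Let $Z\subset\mathbb R^3$ be the convex hull of the vectors $(p,\|p\|^2)$, where $p$ ranges over the points of all full words. It is contained in the convex set $E=\{(p,w)\mid w\ge\|p\|^2\}$. Define the polytope

$$P=\Big\{(p_j,w_j)_{j\in[k]}\in Z^k\ \Big|\ \sum_{j=1}^kp_j=\pi+\sum_{i=1}^b\varepsilon^i\sum_{s=1}^kz_s\Big\}\subset\mathbb R^{3k}. \tag{4.3}$$

For each word $v$, the function

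$$\omega_v(p,w)=w-2p(v)\cdot p+\|p(v)\|^2=\|p-p(v)\|^2+(w-\|p\|^2)$$

is affine. For a word $v=us$ of length $\ell\ge1$, with last letter $s$, define the affine function

$$\varphi_v(p,w)=f_s\big(\varepsilon^{-\ell}(p-p(u))\big)+\sqrt\varepsilon\;\varepsilon^{-2\ell}\,\omega_u(p,w).$$

Let $\delta_\ell=\varepsilon^{2\ell+2}$ for $0\le\ell<b$, and $\delta_b=0$. For a word $v$ of length $\ell$ we name two inequalities:

$$\mathrm{No}(v):\ \varphi_v\ge0\quad(\ell\ge1),\qquad\qquad\mathrm{Yes}(v):\ \omega_v\le\delta_\ell\quad(\ell\ge0).$$

The disjunctions of our system are

$$D(j,v):\quad(p_j,w_j)\text{ satisfies }\mathrm{No}(v)\ \vee\ \mathrm{Yes}(v), \tag{4.4}$$

for all $j\in[k]$ and all nonempty words $v$. There are $k(k+k^2+\dots+k^b)$ of them.

**Lemma 4.1.** *Let $v$ be a nonempty word.*

*(i) No point of $E$ satisfies both $\mathrm{No}(v)$ and $\mathrm{Yes}(v)$.*

*(ii) Let $p$ be a point of a full word $\bar u$, and let $w=\|p\|^2$. If $v$ is not a prefix of $\bar u$, then $(p,w)$ satisfies $\mathrm{No}(v)$. If $v$ is a prefix of $\bar u$, then $(p,w)$ satisfies $\mathrm{Yes}(v)$, except when $v=\bar u$ and $p=p(\bar u)+\pi$.*

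*Proof.* Let $v=us$ have length $\ell$, and write $\zeta=\varepsilon^{-\ell}(p-p(u))$.

(i) On $E$, the inequality $\mathrm{Yes}(v)$ implies $\|p-p(v)\|\le\varepsilon^{\ell+1}$ and $0\le w-\|p\|^2\le\varepsilon^{2\ell+2}$. Hence $\zeta=z_s+O(\varepsilon)$ and $\varepsilon^{-2\ell}\omega_u=O(1)$. So $\varphi_v=f_s(z_s)+O(\sqrt\varepsilon)$, which is negative by (4.1).

(ii) Here $\omega_v=\|p-p(v)\|^2$, so the assertion about prefixes follows from (4.2) and the definition of $\delta_\ell$. Suppose $v$ is not a prefix of $\bar u$. We have $\varphi_v=f_s(\zeta)+\sqrt\varepsilon\,\|\zeta\|^2$.

If $u$ is a prefix of $\bar u$, it is followed there by a letter $s'\ne s$. Then $\zeta=z_{s'}+O(\varepsilon)$ by (4.2), and $\varphi_v>0$ by (4.1).

If $u$ is not a prefix of $\bar u$, then $\|\zeta\|\ge\kappa/\varepsilon$ by (4.2). Therefore $\varphi_v\ge-2\|\zeta\|+\sqrt\varepsilon\,\|\zeta\|^2>0$. ∎

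**Lemma 4.2.** *No point of $P$ satisfies all the disjunctions (4.4).*

*Proof.* Suppose $(p_j,w_j)_{j\in[k]}$ does. We show by induction on $\ell$ that there are words $u_1,\dots,u_k$ of length $\ell$ such that

- block $j$ satisfies $\mathrm{Yes}(u_j)$ for every $j$, and
- in each position, the $k$ words use every letter exactly once.

For $\ell=0$ this says $w_j\le\varepsilon^2$, which holds on $Z$ by (4.2).

Suppose we have such words of length $\ell-1$, where $\ell\le b$. Put $\zeta_j=\varepsilon^{-\ell}(p_j-p(u_j))$. From (4.3) and the second property,

$$\sum_{j=1}^k\zeta_j=\sum_{s=1}^kz_s+O(\varepsilon). \tag{4.5}$$

From $\mathrm{Yes}(u_j)$ we have $0\le\omega_{u_j}(p_j,w_j)\le\varepsilon^{2\ell}$. Hence, for every letter $s$,

$$\varphi_{u_js}(p_j,w_j)=f_s(\zeta_j)+O(\sqrt\varepsilon). \tag{4.6}$$

We assign the letters $s=1,\dots,k$ in turn to distinct blocks, so that the block $j$ receiving $s$ satisfies $\mathrm{Yes}(u_js)$. Suppose the letters before $s$ have been assigned, and let $U$ be the set of the $k-s+1$ remaining blocks. A block that received $s'$ has $\zeta_j=z_{s'}+O(\varepsilon)$. So (4.5) gives

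$$\sum_{j\in U}\zeta_j=\sum_{s'=s}^kz_{s'}+O(\varepsilon).$$

The two sums have the same number of terms, and $f_s$ is affine. By (4.6) and (4.1),

$$\sum_{j\in U}\varphi_{u_js}(p_j,w_j)=\sum_{s'=s}^kf_s(z_{s'})+O(\sqrt\varepsilon)<0.$$

Some $j\in U$ therefore violates $\mathrm{No}(u_js)$ and must satisfy $\mathrm{Yes}(u_js)$. We assign $s$ to this block. Appending the assigned letters completes the induction.

For $\ell=b$, the inequalities $\mathrm{Yes}(u_j)$ give $p_j=p(u_j)$ for all $j$. Then $\sum_jp_j=\sum_{i=1}^b\varepsilon^i\sum_sz_s$, which contradicts (4.3) because $\pi\ne0$. ∎

The next lemma uses a classical adversary rule from the study of elusive graph properties: deny an edge whenever a solution survives (see [5, Chapter VIII]). We apply it to $b$ graphs at once. Put

$$R=b\binom k2 .$$

**Lemma 4.3.** *Suppose disjunctions (4.4) are presented one at a time. There is a rule for choosing a term of each, when it is presented, such that after any sequence of fewer than $R$ choices the chosen terms have a common solution in $P$.*

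*Proof.* Maintain bipartite graphs $G_1,\dots,G_b$ between the $k$ blocks and the $k$ letters. Initially they are complete, and each will always have a perfect matching. Call an edge *forced* if it belongs to every perfect matching of its graph. We only delete edges that are not forced, so forced edges remain forced.

Let $D(j,v)$ be presented, with $v=v_1\cdots v_\ell$. If $(j,v_i)$ is forced in $G_i$ for every $i\le\ell$, choose $\mathrm{Yes}(v)$. Otherwise take one $i$ for which it is not forced, delete $(j,v_i)$ from $G_i$ if it is still there, and choose $\mathrm{No}(v)$.

Each choice deletes at most one edge. After fewer than $R$ choices, some graph $G_h$ has therefore lost fewer than $\binom k2$ edges. Take a perfect matching in each graph, and let $\bar u_j$ be the full word whose $i$-th letter is matched to $j$ in $G_i$.

Each pair $(j,s),(j',s')$ of matching edges of $G_h$ has two cross edges, $(j,s')$ and $(j',s)$. Different pairs have no cross edge in common. So for some pair both cross edges remain, and exchanging them for the pair gives another perfect matching. Thus for some block $j^*$, the matching edge at $j^*$ in $G_h$ is not forced.

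Set

$$p_j=p(\bar u_j)\ \ (j\ne j^*),\qquad p_{j^*}=p(\bar u_{j^*})+\pi,\qquad w_j=\|p_j\|^2\ \ (j\in[k]).$$

This point lies in $P$. If $\mathrm{No}(v)$ was chosen for block $j$, then $v$ is not a prefix of $\bar u_j$. If $\mathrm{Yes}(v)$ was chosen, then $v$ is a prefix of $\bar u_j$, and $(j,v)\ne(j^*,\bar u_{j^*})$ by the choice of $j^*$. By Lemma 4.1(ii), the point satisfies every chosen term. ∎

To pass from single trees to intersections of convex hulls, we use a known fact from the study of split rank. It goes back to the example of Cook, Kannan and Schrijver [7]; see also [9, Lemma 3.1] and its use in [8]. Write $y$ for one additional coordinate.

**Lemma 4.4.** *Let $B$ be a nonempty polytope, and let $C_1,\dots,C_g$ be convex subsets of $(\operatorname{aff}B)\times\mathbb R$. If each $C_i$ contains $B\times\{0\}$ and a point with $y>0$, then $\bigcap_iC_i$ contains a point with $y>0$.*

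*Proof.* Take $x^0$ in the relative interior of $B$, and $(x^i,y_i)\in C_i$ with $y_i>0$. For small $\lambda>0$, the point $(x^0-\lambda x^i)/(1-\lambda)$ lies in $B$ for every $i$. So $C_i$ contains $(x^0,\lambda y_i)$ as well as $(x^0,0)$. Hence every $C_i$ contains $(x^0,\lambda\min_hy_h)$. ∎

**Theorem 4.5.** *Let $k\ge2$ and $b\ge1$. There are bounded nonempty disjunctive sets $F,F'\subset\mathbb R^{3k+1}$ in CNF, each with at most $1+k(k+\dots+k^b)$ disjunctions, such that:*

*(i) Every disjunction of $F$ has two terms, which are disjoint on $P_0$, and $H_r\ne\operatorname{conv}F$ for all $r<b\binom k2$.*

*(ii) Every disjunction of $F'$ has three terms, and for a suitable order of these terms $K_r\ne\operatorname{conv}F'$ for all $r<b\binom k2$.*

*Proof.* (i) Each $\varphi_v$ has a positive coefficient on $w$. So for large $\Lambda$, the full-dimensional box

$$B=\big([-1,1]^2\times[\Lambda,\Lambda+1]\big)^k$$

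lies in $E^k$ and satisfies every inequality $\mathrm{No}(v)$ in every block. Define $F$ by

$$P_0=\operatorname{conv}\big((P\times\{1\})\cup(B\times\{0\})\big),$$

the disjunctions (4.4), and the disjunction $y\le0\ \vee\ y\ge1$. By Lemma 4.2, $F=B\times\{0\}$. By Lemma 4.1(i), the two terms of each disjunction are disjoint on $P_0$. So on $P_0$ they coincide with the pieces (2.2), in either order.

Let $\mathcal T$ be a tree with root $P_0$ and depth less than $R$. Descend from the root, following the rule of Lemma 4.3, and choosing $y\ge1$ at any step on the last disjunction. The leaf reached contains a point with $y=1$. Also $S(\mathcal T)\supseteq B\times\{0\}$. By Lemma 4.4, $H_r$ contains a point with $y>0$ for every $r<R$.

(ii) Let $P_0=P\times[0,1]$, and append $y\le0$ to each disjunction (4.4) as its last term. By Lemma 4.2, the resulting set is $F'=P\times\{0\}$.

Let $B'\subseteq P$ be the polytope determined by $i$ choices of the rule of Lemma 4.3. We claim that if $i+r<R$, then $K_r(B'\times[0,1])$ contains a point with $y>0$. For $r=0$ this holds because $B'\ne\emptyset$.

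Let $r\ge1$, and consider the member of the intersection (2.4) belonging to any one disjunction. It lies in $B'\times[0,1]$ and, by Theorem 2.3, contains $B'\times\{0\}$. When this disjunction is presented, the rule chooses a term and determines a polytope $B''\subseteq B'$. By Lemma 4.1(i), $B''\times[0,1]$ is the intersection of $B'\times[0,1]$ with one of the pieces. Our member therefore contains $K_{r-1}(B''\times[0,1])$, and so by induction contains a point with $y>0$. Lemma 4.4 now proves the claim.

Taking $i=0$ gives (ii). ∎

Let $\rho_q(n,t)$ be the maximum of $\rho(F)$ over all sets (2.1) in $\mathbb R^n$ with at most $t$ disjunctions of at most $q$ terms each.

**Theorem 4.6.** *For each $q\ge2$ there is a constant $C_q$ such that, for all $n\ge7$ and $t\ge5$,*

$$\frac1{400}\min\Big\{t,\frac{n^2\log t}{\log n}\Big\}\ \le\ \rho_q(n,t)\ \le\ \min\Big\{t,\ C_q\frac{n^2\log t}{\log n}\Big\}.$$

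*For $q\ge3$, the same bounds hold for the worst-case first level at which $K_r=\operatorname{cl\,conv}F$.*

*Proof.* The upper bounds follow from Theorem 3.2, since $d\le n$, $m\le qt$ and $\gamma=O(n/\log n)$.

For the lower bounds we use Theorem 4.5, fixing any unused coordinates at zero. Its sets have at most $k^2+1$ disjunctions when $b=1$, and at most $2k^{b+1}\le k^{b+2}$ in general. Let $k_0=\lfloor(n-1)/3\rfloor$, so that $k_0\ge\max\{2,n/5\}$.

If $t\le k_0^2$, take $b=1$ and $k=\lfloor\sqrt{t-1}\rfloor\ge2$. Then $t\le(k+1)^2\le9k^2/4$, and $R\ge k^2/4\ge t/9$.

If $t>k_0^2$, take $k=k_0$ and $b=\max\{1,\lfloor\log_kt\rfloor-2\}$. There are at most $t$ disjunctions, and $b\ge\frac14\log_kt$. Hence

$$R\ge\frac{k^2}{4}\cdot\frac{\log t}{4\log k}\ge\frac{n^2\log t}{400\log n}.\qquad ∎$$

Thus the bound $t$ is of the right order, even for the refined hierarchy, as long as $t=O(n^2)$. Beyond that point, the worst-case length grows only logarithmically in $t$.

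## 5. An Illustration: No-Wait Machine Sequencing

Theorem 3.2 is most useful when many disjunctions act on few variables. The no-wait version of the sequencing problem of [1, Section 5] is of this kind.

There are $n$ jobs and $M$ machines. Each job visits every machine once, in its own prescribed order, and may not wait between operations. Its schedule is therefore determined by its starting time $x_i$. Job $i$ occupies machine $\mu$ from time $x_i+\sigma_{i\mu}$ to time $x_i+\tau_{i\mu}$, where $\sigma_{i\mu}<\tau_{i\mu}$ are given. Two jobs may not use a machine at the same time:

$$x_j-x_i\ge\tau_{i\mu}-\sigma_{j\mu}\ \ \vee\ \ x_i-x_j\ge\tau_{j\mu}-\sigma_{i\mu},\qquad i<j,\quad\mu=1,\dots,M. \tag{5.1}$$

Release dates, deadlines, a makespan variable and any other linear constraints are placed in $P_0$.

There are $t=M\binom n2$ disjunctions. The two right-hand sides in (5.1) have a positive sum, so the terms are already disjoint and (2.2) changes nothing.

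**Theorem 5.1.** *For $n\ge4$, arbitrary positive processing times and any polyhedron $P_0$, the set $F$ defined by $P_0$ and (5.1) satisfies*

$$\rho(F)\le n+n(n-1)\,\frac{\log(2eMn)}{\log n}.$$

*Proof.* The normals in (5.1) have rank $d=n-1$, and $m\le Mn(n-1)$. For $n\ge4$ we have $\gamma=n/\log_2n$. Substitute these values in Theorem 3.2. ∎

For $M=n$, the guaranteed level falls from about $n^3/2$ to $(2+o(1))n^2$. For $16$ jobs and $128$ machines, it falls from $15{,}360$ to $822$.

The sets of Section 4 are not defined by difference constraints, so we do not claim that Theorem 5.1 is best possible for this problem. For general background on the relaxations and closures used here, see [6].
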